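# Clearing prediction markets: the cost of non-constant risk aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a market maker can learn approximately clearing prices for $n$ binary events from polynomially many expected utility traders, drawn i.i.d. with unit wealth. Suppose that relative risk aversion, across all traders and wealth levels, lies in an interval of length $\Delta$. For every sufficiently small fixed accuracy, we show that any mechanism must in the worst case receive $2^{\Omega(\min(n,\Delta))}$ bits from the traders. This holds even when all traders share one known utility, a sum of two powers, and differ only in their beliefs. Conversely, a computationally unbounded market maker that only posts prices needs $O(n^3)\,2^{O(\min(n,\Delta))}$ trades at fixed accuracy. Thus the polynomial guarantees that mirror descent gives under constant relative risk aversion do not extend to general risk-averse traders, whatever learning algorithm replaces it.

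## 1 Introduction and literature review

Frongillo, Della Penna and Reid [7] study a market maker facing a stream of independently drawn traders. When demands are gradients, as for fixed-price Kelly bettors, the price performs stochastic mirror descent and inherits guarantees from learning theory. They also introduce general maximum expected utility (MEU) demands, and propose that other learning algorithms could serve as market makers. We ask for which MEU traders *any* algorithm can find a Walrasian equilibrium quickly.

The classical positive results rest on convexity or monotonicity. Constant relative risk aversion gives homothetic preferences, for which equilibrium is a convex program [6] and price adjustment is a descent method [2]. With equal endowments, relative risk aversion below 4 makes demand monotone, by the Mitjushin–Polterovich theorem (see [16]). Later work on prediction markets proves convergence for a fixed set of returning traders [5, 18].

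The classical impossibility results [11, 14] concern mechanisms that observe only aggregate excess demand. A market maker observes individual trades, which reveal more. Communication bounds allow for this, but those known to us for markets with divisible goods are polynomial [4, 17]. Hardness results such as [3] are conditional and concern computation rather than information. We know of no earlier bound that grows exponentially with risk aversion.

We prove a lower bound and a matching upper bound, both for unit-wealth traders in a market on $n$ binary events. First, Theorem 1 shows that traders with a common utility $-w^{-\lambda}-\gamma w^{-(1+\alpha)\lambda}$, for any fixed $\alpha\in(0,1]$ and suitable $\gamma$, can force any mechanism to collect $2^{\Omega(\min(n,\lambda))}$ bits before it reaches a certain constant accuracy. The proof reduces from the two-party Brouwer problem of Ganor, Karthik and Pálvölgyi [8], which builds on [1, 13]. The new step is to encode that problem in beliefs alone.

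Second, Theorem 2 gives a market maker whose number of trades matches this exponent up to a constant factor, at fixed accuracy. It uses the fixed-point method of no-regret learning [10, 15]. As for concisely represented games [9], a small hypothesis class makes equilibrium learnable, and our contribution is to derive such a class from a bound on risk aversion. Corollary 1 combines the two results into an exact criterion for polynomial cost. In particular, if only an upper bound $R$ on relative risk aversion is known, the criterion is $R=O(\log n)$.

## 2 Model

We use the setting of [7] with outcomes $\Omega=\{0,1\}^n$, payoffs $\phi(\omega)=\omega$ and prices $\Pi=[0,1]^n$. Every trader has wealth 1. Her *type* $\tau$ consists of a belief $p$ on $\Omega$ and a twice continuously differentiable utility $u$ on $(0,\infty)$, with $u'>0$ and
$$0\le R_0\le -\frac{w\,u''(w)}{u'(w)}\le R_1\qquad\text{for all }w>0. \tag{1}$$
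The value $u(0)\ge-\infty$ is defined by continuity. A *population* is a distribution over types. To avoid measurability issues we take its support to be finite, with no bound on its size. Throughout, $\mathbb E_\tau$ averages over the population.

A *position* is a nonnegative affine function $X$ on $\Pi$. It pays $X(\omega)$, costs $X(\pi)$ at price $\pi$, and has utility $U(X)=\mathbb E_{\omega\sim p}\,u(X(\omega))$. The debt-free bundles $r$ at price $\pi$ correspond to the positions of cost 1, through $X(\omega)=1+(\omega-\pi)\cdot r$.

A position $X$ is *$\epsilon$-optimal* at $\pi$ if $X(\pi)=1$ and $U(X)\ge U(Y)$ for every position $Y$ with $Y(\pi)\le1-\epsilon$. The $0$-optimal, or *optimal*, positions are the fixed-price MEU demands of [7]. At an interior price, the $\epsilon$-optimal positions form a nonempty compact convex set.

A price $\pi$ is an *$\epsilon$-equilibrium* if there are $\epsilon$-optimal positions $X_\tau$ with
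$$\mathbb E_\tau X_\tau(\omega)\le1+\epsilon\qquad\text{for all }\omega\in\Omega. \tag{2}$$
This says that the market maker loses at most $\epsilon$ per trader in every outcome. At an interior price, $\epsilon=0$ gives Walrasian equilibrium. Any price at which mean optimal demand has $\ell_1$ norm at most $\epsilon$ is an $\epsilon$-equilibrium, so our lower bound also covers that stricter goal.

A *mechanism* runs for $T$ rounds. In each round a fresh trader is drawn from the population and sends an $\ell$-bit message. The message is any prescribed function of her type, the earlier messages and shared randomness. The mechanism then outputs a price. It *finds* an $\epsilon$-equilibrium if the output is one with probability at least $2/3$. This covers every cost function, liquidity schedule and averaging rule, under fixed or continuous pricing, provided each trade is recorded in $\ell$ bits.

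## 3 Communication and equilibrium

A single power utility has constant relative risk aversion. We now show what happens when a second power is added.

**Theorem 1.** *For every $\alpha\in(0,1]$ there are $\epsilon_0,c>0$ with the following property. Whenever $\min(n,\lambda)$ is sufficiently large in terms of $\alpha$, there is a utility*
$$u(w)=-w^{-\lambda}-\gamma\,w^{-(1+\alpha)\lambda},\qquad\gamma>0, \tag{3}$$
*such that any mechanism that finds an $\epsilon_0$-equilibrium for every population of at most $n$ types, all with utility $u$, has*
$$T\ell\ge2^{c\min(n,\lambda)}.$$

The relative risk aversion of (3) is a weighted average of $1+\lambda$ and $1+(1+\alpha)\lambda$, and it decreases with wealth.

In this section, inner products and norms on $\mathbb R^m$ are normalised: $\langle x,y\rangle=\frac1m\sum_jx_jy_j$. We use the following result.

**Proposition 1** ([8, Corollary 1.3]). *There are constants $\Lambda\ge1$ and $\epsilon_*\in(0,1]$ such that the following problem has randomised communication complexity $2^{\Omega(m)}$, for even $m$. Alice and Bob hold $\Lambda$-Lipschitz maps $F_A,F_B:[0,1]^m\to[0,1]^m$. They must find $y$ with $\|F(y)-y\|\le\epsilon_*$, where $F=(F_A+F_B)/2$.*

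Prices will encode two vectors $x$ and $y$. Two types carry $F_A$ and $F_B$ in their beliefs and push $y$ towards $F(\xi(x))$, for a fixed map $\xi$. Another $m$ types close the loop by forcing $\xi(x)\approx y$. Their demand for $x_j$ responds to the price $y_j$, while their demand for $y_j$ is essentially constant. This asymmetry is impossible for a gradient, and it comes from the second power in (3).

### 3.1 Beliefs as penalties

Fix the following constants, which depend only on $\alpha$:
$$a=\tfrac1{20},\quad\kappa=400,\quad\mu=\tfrac1{5000},\quad L=\frac{20000\Lambda}{\alpha},\quad\sigma=\Big(\frac{\epsilon_*}{3L}\Big)^2,\quad\eta=\frac{\mu\sigma^2}{10}.$$
Set $\epsilon_0=\eta^2$, $k=\lceil\eta^{-2}\rceil$ and $\gamma=e^{-\alpha a\eta\lambda}$. Let $m$ be the largest even integer with $n_0:=2km\le\min(n,\lambda\eta^2/2)$. Then $m=\Omega(\min(n,\lambda))$.

Split the first $n_0$ events into $2m$ blocks of size $k$, and call the other events *idle*. For an outcome or price $\omega$, let $\bar\omega\in[0,1]^m\times[0,1]^m$ be its vector of block averages. A *penalty* $\theta:[0,1]^{2m}\to\mathbb R$ defines the type with utility (3) and belief
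$$p(\omega)\propto e^{-\lambda\eta\,\theta(\bar\omega)}.$$

Let $\psi(s)=\min\{s,\ s+\alpha(s+a)\}$. This function has slopes between 1 and 2, satisfies $\psi(s)\le s$, and equals $s$ for $s\ge-a$. For a position $X$, let $X^\circ$ be $X$ with the idle coordinates set to $\frac12$. We call $f=(X^\circ-1)/\eta$ the *gain* of $X$.

**Lemma 1.** *Let $X$ be $\epsilon_0$-optimal at $\pi$ for the type with penalty $\theta$, and let $f$ be its gain. Suppose $h$ is affine on $[0,1]^{2m}$, with $h(\bar\pi)=0$, $|h|\le1$, and $\psi(h)+\theta\ge v$ everywhere. Then*
$$\psi(f(\omega))+\theta(\bar\omega)\ge v-7\eta\qquad\text{for all }\omega\in\{0,1\}^{n_0}.$$

*Proof.* For a strictly positive position $Z$ that ignores the idle events, put
$$V(Z)=\min_\omega\big[\psi(\eta^{-1}\ln Z(\omega))+\theta(\bar\omega)\big].$$
The larger of the two terms in $-u(e^{\eta s})$ is $e^{-\lambda\eta\psi(s)}$. Hence, up to the normalising constant of the belief, $-U(Z)$ lies between $e^{-\lambda\eta V(Z)}$ and $2^{n_0+1}e^{-\lambda\eta V(Z)}$.

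The position $Y(\omega)=(1-\epsilon_0)(1+\eta h(\bar\omega))$ costs $1-\epsilon_0$. It satisfies $\eta^{-1}\ln Y\ge h-3\eta$, so $V(Y)\ge v-6\eta$.

The idle events are independent fair coins under $p$, so Jensen's inequality gives $U(X^\circ)\ge U(X)\ge U(Y)$. In particular $X^\circ>0$, and
$$V(X^\circ)\ge V(Y)-\frac{(n_0+1)\ln2}{\lambda\eta}\ge v-7\eta.$$
The claim follows because $f\ge\eta^{-1}\ln X^\circ$. $\square$

### 3.2 The hard population

Define $\xi:[0,1]^m\to[0,1]^m$ by clipping
$$\frac{\frac12-\kappa(1+\alpha x_j)(x_j-\frac12)}{\alpha a} \tag{4}$$
to $[0,1]$ in each coordinate $j$. This map is $(20000/\alpha)$-Lipschitz. So $H_i=F_i\circ\xi$ is $L$-Lipschitz for $i\in\{A,B\}$. Put
$$P_i(x,y)=\tfrac\kappa2\|x-\tfrac12\mathbf 1\|^2+a\langle\mathbf 1,y\rangle+\sigma\|y-H_i(x)\|^2,$$
and write $H=(H_A+H_B)/2$ and $P=(P_A+P_B)/2$.

Types $A$ and $B$ each have probability $\frac1{2(1+\mu)}$, and their penalties are $\theta_i=\mu P_i$. Types $j=1,\dots,m$ each have probability $\frac{\mu}{m(1+\mu)}$, and their penalties are
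$$\theta_j(x,y)=\begin{cases}-ay_j&\text{if }x_j=1,\\ \frac12-\alpha a-(1+\alpha)ay_j&\text{if }x_j=0,\\ 3&\text{otherwise.}\end{cases}$$

**Lemma 2.** *If $\pi$ is an $\epsilon_0$-equilibrium of this population and $\bar\pi=(x,y)$, then $\|F(y)-y\|\le\epsilon_*$.*

*Proof.* Let $f_\tau$ be the gains of the positions in (2). For $z=(x',y')\in[0,1]^{2m}$, let $f_\tau[z]$ be the value of $f_\tau$ at the point that is constant on blocks and has block averages $z$. Positions are affine, so (2) gives
$$\tfrac12\big(f_A[z]+f_B[z]\big)+\frac\mu m\sum_jf_j[z]\le(1+\mu)\eta. \tag{5}$$
We bound each gain from below and then choose $z$. Write $d=\|x'-x\|$.

*Types $A$ and $B$.* Take
$$h_i(z)=-\mu\Big[\kappa\langle x-\tfrac12\mathbf 1,\,x'-x\rangle+\big\langle a\mathbf 1+2\sigma(y-H_i(x)),\,y'-y\big\rangle\Big].$$
Then $|h_i|\le201\mu\le a$, so $\psi(h_i)=h_i$. The cube has diameter 1, so
$$\big|\,\|y'-H_i(x')\|^2-\|y'-H_i(x)\|^2\,\big|\le2Ld. \tag{6}$$
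Expanding the squares and using (6),
$$\frac{h_i(z)+\theta_i(z)}\mu\ge P_i(x,y)+\tfrac\kappa2d^2+\sigma\|y'-y\|^2-2\sigma Ld\ge P_i(x,y)-\sigma^2L^2.$$
Lemma 1 therefore gives $f_i(\omega)\ge\mu\big(P_i(x,y)-\sigma^2L^2\big)-\theta_i(\bar\omega)-7\eta$.

Average this over $\omega$ with independent coordinates, whose means on each block equal the corresponding entry of $z$. Each half of $\bar\omega$ is within $1/(2\sqrt k)\le\eta/2$ of the corresponding half of $z$ in expected norm. Also, $\theta_i$ is 1-Lipschitz in each half. Thus
$$f_i[z]\ge\mu\big(P_i(x,y)-P_i(z)-\sigma^2L^2\big)-8\eta. \tag{7}$$

*Type $j$.* Put
$$\rho_j=\frac{\frac12-\alpha ay_j}{1+\alpha x_j}\in(0,\tfrac12],\qquad h_j(z)=\rho_j(x'_j-x_j)+a(y'_j-y_j),$$
and let $v_j=(1-x_j)\rho_j-ay_j$. Note that $|h_j|\le1$. Suppose first that $x_j\ge\frac13$, so that $x_j\rho_j\ge\frac14\cdot\frac9{20}>2a$. There are three cases.

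- If $x'_j=1$, then $h_j\ge-a$, and $\psi(h_j)+\theta_j=v_j$.
- If $x'_j=0$, then $h_j\le-a$, and $\psi(h_j)+\theta_j=\frac12-(1+\alpha)(x_j\rho_j+ay_j)$. This equals $v_j$ by the definition of $\rho_j$.
- Otherwise $\psi(h_j)+\theta_j\ge-2+3\ge v_j$.

So Lemma 1 applies with $v=v_j$. An outcome $\omega$ that is constant on blocks falls under one of the first two cases. For such $\omega$ we get $\psi(f_j(\omega))\ge\psi(h_j(\bar\omega))-7\eta$, and hence $f_j(\omega)\ge h_j(\bar\omega)-7\eta$.

If instead $x_j<\frac13$, apply Lemma 1 with $h=0$ and $v=-a$. On the same outcomes this gives $f_j(\omega)\ge-a-\frac12-7\eta$. Taking convex combinations of these outcomes, we have in both cases
$$f_j[z]\ge h_j(z)-2\cdot\mathbb 1[x_j<\tfrac13]-7\eta. \tag{8}$$

*Choosing $z$.* Let $\beta$ be the fraction of indices $j$ with $x_j<\frac13$. Substitute (7) and (8) into (5) and divide by $\mu$:
$$P(x,y)-P(z)+\langle\rho,x'-x\rangle+a\langle\mathbf 1,y'-y\rangle-2\beta\le\sigma^2L^2+\frac{10\eta}\mu\le2\sigma^2L^2.$$

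Now take $x'=\frac12\mathbf 1+\rho/\kappa$ and $y'=H(x)$. The terms in $a$ cancel. The terms in $\kappa$ and $\rho$ sum to $\frac\kappa2d^2=200d^2$. By (6), the terms in $\sigma$ sum to at least $\sigma\|y-H(x)\|^2-2\sigma Ld$. Since $x'_j\ge\frac12$ for all $j$, we have $\beta\le36d^2$. Using $2\sigma Ld\le d^2+\sigma^2L^2$, we obtain
$$127d^2+\sigma\|y-H(x)\|^2\le3\sigma^2L^2.$$
Hence $d\le\sigma L$ and $\|y-H(x)\|\le L\sqrt{3\sigma}$.

Finally, expression (4) minus $y_j$ equals $\kappa(1+\alpha x_j)(x'_j-x_j)/(\alpha a)$. Clipping does not increase the distance to $y_j$, so $\Lambda\|\xi(x)-y\|\le Ld$. Since $H=F\circ\xi$,
$$\|F(y)-y\|\le Ld+\|H(x)-y\|\le\sigma L^2+L\sqrt{3\sigma}\le\epsilon_*.\qquad\square$$

*Proof of Theorem 1.* Alice and Bob simulate the mechanism on this population of $m+2\le n$ types. They draw each trader's label from $\{A,B,1,\dots,m\}$ using shared randomness. Alice sends the messages of type $A$, and Bob sends those of type $B$. Both can compute the remaining messages, since the other types do not depend on the input. They exchange at most $T\ell$ bits. By Lemma 2, the output price solves the problem of Proposition 1 with probability at least $2/3$. So $T\ell\ge2^{\Omega(m)}$. $\square$

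## 4 Market making as fixed-point learning

We now match Theorem 1 with a market maker that posts a price, receives a fixed-price MEU demand, and then moves the price.

**Theorem 2.** *Let $0<\epsilon\le\frac13$. There is a market maker, depending only on $n,\epsilon,R_0,R_1$, that uses*
$$T\le n^3\,\epsilon^{-O(1+\min(n,R_1))}$$
*trades and records $O(n\log(n/\epsilon))$ bits of each. For every population satisfying (1), a uniformly random one of its $T$ posted prices is an $\epsilon$-equilibrium with probability at least $1-\epsilon$. If moreover*
$$R_1>1\quad\text{and}\quad R_1-R_0\le(\epsilon/10)^{10}(R_1-1), \tag{9}$$
*then $T\le n\,\epsilon^{-O(1)}$ trades suffice.*

Set $\delta=\epsilon^2/100$, $\zeta=\delta^4$ and $K=[\delta,1-\delta]^n$. Call two points of $K$ *close* if their $\ell_\infty$ distance is at most $\delta\zeta$. Take a regular grid $N$ on $K$ with mesh at most $\delta\zeta$ and $\ln|N|=O(n\log(1/\delta))$. Let $\chi_\nu(\pi)$, for $\nu\in N$, be the multilinear interpolation weights. They vanish unless $\pi$ and $\nu$ are close.

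A position $X$ with gradient $r$ satisfies $X(\pi)\ge\min X+\delta\|r\|_1$ on $K$, and $\max X=\min X+\|r\|_1$. So for $\pi\in K$,
$$\|r\|_1\le\max X\le X(\pi)/\delta,\qquad X(\nu)\le(1+\zeta)X(\pi)\ \text{ whenever }\nu\in K\text{ is close to }\pi. \tag{10}$$
Call $\pi$ *bad* if it is not an $\epsilon$-equilibrium.

**Lemma 3.** *If $\pi\in K$ is bad, then some $\nu'\in N$ satisfies*
$$\mathbb E_\tau\min\{X(\nu'):X\text{ is }\epsilon\text{-optimal for }\tau\text{ at }\pi\}\ge1+\tfrac34\epsilon.$$

*Proof.* The population means of $\epsilon$-optimal positions form a compact convex set, and each exceeds $1+\epsilon$ somewhere on $\Pi$. By the minimax theorem, all of them are at least $1+\epsilon$ at a single point $\pi'\in\Pi$. Take $\nu'$ close to $(1-2\delta)\pi'+\delta\mathbf 1\in K$. Nonnegativity and (10) give $X(\nu')\ge(1-3\delta)X(\pi')$ for every position $X$, which suffices. $\square$

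A continuous map $g:K\to K$ is a *witness with edge $\Gamma$* if, for all $\pi\in K$ and all optimal positions $X_\tau$ at $\pi$,
$$\mathbb E_\tau X_\tau(g(\pi))\ge1+\Gamma\big(\mathbb 1[\pi\text{ is bad}]-\tfrac\epsilon2\big). \tag{11}$$

**Lemma 4.** *Let $\mathcal G$ be a finite family of at least two continuous maps $K\to K$. Suppose it contains a witness with edge $\Gamma\ge\delta^3$ for each population satisfying (1). Then the guarantee of Theorem 2 holds with $T=\lceil32\ln|\mathcal G|/(\delta\epsilon\Gamma)^2\rceil$.*

*Proof.* Round each bundle $r_t$ towards zero to a vector $\hat r_t$ with $\|r_t-\hat r_t\|_1\le\epsilon\delta^3/4$. By (10), this takes $O(n\log(n/\epsilon))$ bits. Give each $g\in\mathcal G$ the probability
$$q_t(g)\propto\exp\Big(\frac1b\sum_{s<t}(g(\pi_s)-\pi_s)\cdot\hat r_s\Big),\qquad b=\frac1\delta\sqrt{\frac{T}{2\ln|\mathcal G|}}.$$
Post a fixed point $\pi_t$ of $\sum_gq_t(g)\,g$, which exists by Brouwer's theorem.

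The rewards $(g(\pi_t)-\pi_t)\cdot\hat r_t$ lie in $[-1/\delta,1/\delta]$ and have mean zero under $q_t$. By Hoeffding's lemma, the sum of the unnormalised weights grows by a factor of at most $e^{1/(2b^2\delta^2)}$ per round. So every $g$ has total reward at most
$$b\ln|\mathcal G|+\frac T{2b\delta^2}=\frac{\sqrt{2T\ln|\mathcal G|}}\delta\le\frac{T\epsilon\Gamma}4.$$
Undoing the rounding gives $\sum_t\big(X_t(g(\pi_t))-1\big)\le T\epsilon\Gamma/2$, where $X_t$ is the position bought in round $t$. Take $g$ to be the witness and take expectations. Each trader is independent of the past, so (11) shows that the expected number of bad prices is at most $\epsilon T$. $\square$

This market maker runs a logarithmic market scoring rule over *maps*, with liquidity $b$ proportional to $\sqrt T$. It remains to find small families of witnesses.

### 4.1 Bounded risk aversion

A *sketch* assigns to each $\nu\in N$ a nonempty set $S(\nu)$ of positions with $(1+\zeta)^{-1}\le X(\nu)\le1+\zeta$. It *describes* a type if, whenever $\pi$ is close to $\nu$:

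- **(a)** $S(\nu)$ contains every optimal position at $\pi$;
- **(b)** for every $X\in S(\nu)$, some $\epsilon$-optimal position $\tilde X$ at $\pi$ satisfies $\tilde X\le X+\delta$.

**Lemma 5.** *There is a family of $\exp\big(n^2\delta^{-O(1+R_1)}\big)$ sketches such that each type satisfying (1) is described by one of them.*

*Proof.* Normalise $u$ so that $u(\zeta)=0$ and $u'(2/\delta)=1$. By (1), $u'\ge1$ on $(0,2/\delta]$, and $u'\le D:=(2/(\delta\zeta))^{R_1}$ on $[\zeta,2/\delta]$.

Let $\mathcal A$ be the set of affine functions with values in $[\zeta,2/\delta]$. It has a uniform $\frac{\zeta}{16D}$-net of size $O(D/(\delta\zeta))^{n+1}$. Apply Hoeffding's inequality and a union bound over this net. We obtain a list of $n\,\delta^{-O(1+R_1)}$ outcomes whose empirical expected utility is within $\zeta/4$ of $U$ on all of $\mathcal A$.

Next, replace $u$ by a member of a fixed $\zeta/4$-net of the $D$-Lipschitz functions on $[\zeta,2/\delta]$ that vanish at $\zeta$. This net has size $\exp O(D/(\delta\zeta))$. The result is a functional $\hat U$ with $|\hat U-U|\le\zeta/2$ on $\mathcal A$. Each outcome takes $n$ bits, so the number of possible $\hat U$ is as claimed.

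Let $S(\nu)$ consist of the positions $X$ with $(1+\zeta)^{-1}\le X(\nu)\le1+\zeta$ such that
$$\hat U(X+\zeta)\ge\hat U(Y)\quad\text{for all affine }Y\ge\zeta\text{ with }Y(\nu)\le1-\zeta.$$
By (10), both arguments of $\hat U$ lie in $\mathcal A$. The sketch depends only on $\hat U$.

For (a), let $X$ be optimal at $\pi$. By (10), $X(\nu)$ is in the required range, and every $Y$ above has $Y(\pi)\le1$. Hence $U(X+\zeta)\ge U(X)+\zeta\ge U(Y)+\zeta$, so $X\in S(\nu)$.

For (b), let $Y^*$ maximise $U$ among positions costing at most $1-\epsilon$ at $\pi$. Then $Y^*+\zeta$ is an admissible $Y$. So each $X\in S(\nu)$ satisfies
$$U(X+2\zeta)\ge U(X+\zeta)+\zeta\ge U(Y^*).$$
The cost of $X+2\zeta$ at $\pi$ lies in $[1,1+5\zeta]$. Thus for some $s\in[0,5\zeta/\epsilon]$, the position $\tilde X=(1-s)(X+2\zeta)+sY^*$ costs exactly 1. It is $\epsilon$-optimal by concavity, and $\tilde X\le X+2\zeta+s/\delta\le X+\delta$. $\square$

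*Proof of the first bound in Theorem 2.* Let $S_\tau$ describe $\tau$. For $\nu,\nu'\in N$ define
$$\Psi(\nu,\nu')=\mathbb E_\tau\inf_{X\in S_\tau(\nu)}X(\nu').$$
The infima lie in $[0,2/\delta]$. By Hoeffding's inequality, some list of $O(\delta^{-4}\ln|N|)$ sketches has an empirical average $\hat\Psi$ within $\delta$ of $\Psi$ on $N\times N$. Let $\hat g(\nu)$ maximise $\hat\Psi(\nu,\cdot)$, breaking ties in a fixed order. Put $g(\pi)=\sum_\nu\chi_\nu(\pi)\hat g(\nu)$.

Let $\pi$ be close to $\nu$. We always have $\Psi(\nu,\nu)\ge1-\zeta$. If $\pi$ is bad, then Lemma 3 and (b) give $\max_{\nu'}\Psi(\nu,\nu')\ge1+\frac34\epsilon-\delta$. By (a), optimal positions at $\pi$ therefore satisfy
$$\mathbb E_\tau X_\tau(\hat g(\nu))\ge\Psi(\nu,\hat g(\nu))\ge1+\tfrac\epsilon2\mathbb 1[\pi\text{ is bad}]-3\delta.$$
Average this with the weights $\chi_\nu(\pi)$. Since $3\delta\le\epsilon^2/4$, the map $g$ is a witness with edge $\epsilon/2$.

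Let $\mathcal G$ contain the maps arising from all lists of this length. Counting lists gives $\ln|\mathcal G|\le n^3\delta^{-O(1+R_1)}$. Counting maps $N\to N$ gives $\ln|\mathcal G|\le\delta^{-O(n)}$. Lemma 4 completes the proof. $\square$

### 4.2 Nearly constant risk aversion

Under (9) we take $\mathcal G$ to be the constant maps with values in $N$. The posted price is then $\nabla C\big(\frac1b\sum_{s<t}\hat r_s\big)$, where $C(s)=\ln\sum_{\nu\in N}e^{\nu\cdot s}$. This is the cost-function update of [7], with prices confined to $K$.

*Proof of the second bound in Theorem 2.* Put $\lambda_i=R_i-1$. By (9), $\lambda_1>0$ and $\lambda_0/\lambda_1\ge1-\delta^5$. For a given type, let $M_i(X)=(\mathbb E_pX^{-\lambda_i})^{-1/\lambda_i}$, and let $\mathrm{CE}(X)=u^{-1}(U(X))$ be the certainty equivalent.

Pratt's theorem [12] states that a pointwise more risk-averse utility has smaller certainty equivalents. Hence $M_1\le\mathrm{CE}\le M_0$. For $Z$ with values in $[\zeta,2/\delta]$, the inequality $Z^{-\lambda_1}\le\zeta^{\lambda_0-\lambda_1}Z^{-\lambda_0}$ gives
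$$M_1(Z)\ge M_0(Z)\,(\delta\zeta/2)^{\delta^5}\ge M_0(Z)/(1+\zeta).$$

Let $v_\tau(\pi)=\max\{M_1(X):X(\pi)=1\}$. Apply the last inequality to $Z=X+\zeta$ and use the homogeneity of $M_1$. For every position $X\le1/\delta$ and every $\pi'\in K$, we get
$$M_1(X)\le\mathrm{CE}(X)\le(1+\zeta)\big(X(\pi')+\zeta\big)\,v_\tau(\pi'). \tag{12}$$

Let $\pi^*$ minimise the continuous function $\Phi=\mathbb E_\tau\ln v_\tau$ on $K$, which is the Eisenberg–Gale potential [2, 6] of the utilities $M_1$. Take $\nu^*\in N$ close to $\pi^*$. An optimal position at $\pi$ has certainty equivalent at least $v_\tau(\pi)$. So (12), (10) and Jensen's inequality give
$$\mathbb E_\tau X_\tau(\nu^*)\ge(1+\zeta)^{-2}e^{\Phi(\pi)-\Phi(\pi^*)}-\zeta. \tag{13}$$

Suppose $\pi$ is bad. Take $\nu'$ from Lemma 3, and let $\iota_\tau\in[0,1/\delta]$ be the minima appearing there. Put $s=\epsilon\delta^2/4$ and $\tilde\pi=\pi+s(\nu'-\pi)$. We claim that every position with $X(\pi)=1$ satisfies
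$$\frac{M_1(X)}{X(\tilde\pi)}\le\frac{v_\tau(\pi)}{1+s(\iota_\tau-1)}.$$
If $X$ is $\epsilon$-optimal, this follows from $X(\nu')\ge\iota_\tau$. Otherwise some position of cost at most $1-\epsilon$ is preferred to $X$, and (12) gives $M_1(X)\le(1-\frac\epsilon2)v_\tau(\pi)$. The claim then follows from $X(\tilde\pi)\ge1-s\ge(1-\frac\epsilon2)(1+s/\delta)$.

The maximum of the left side over $X$ is $v_\tau(\tilde\pi)$. Therefore
$$\Phi(\pi)-\Phi(\pi^*)\ge\mathbb E_\tau\ln\big(1+s(\iota_\tau-1)\big)\ge\tfrac34s\epsilon-\frac{s^2}{\delta^2}=\frac{\epsilon^2\delta^2}8\ge\delta^3.$$
So for every $\pi\in K$, the right side of (13) is at least $1+\delta^3\mathbb 1[\pi\text{ is bad}]-4\zeta$. Since $4\zeta\le\delta^3\epsilon/2$, the constant map $\nu^*$ is a witness with edge $\delta^3$. Apply Lemma 4 with $\ln|\mathcal G|=O(n\log(1/\delta))$. $\square$

## 5 The polynomial regime

Let $\mathcal B_\epsilon(n,R_0,R_1)$ be the least value of $T\ell$ over mechanisms that find an $\epsilon$-equilibrium for every population satisfying (1).

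**Corollary 1.**

1. *For each sufficiently small fixed $\epsilon$, and all sufficiently large $\min(n,\Delta)$,*
$$2^{\Omega(\min(n,\Delta))}\le\sup_{R\ge0}\mathcal B_\epsilon(n,R,R+\Delta)\le n^5\,2^{O(\min(n,\Delta))}.$$
2. *Let $R_0\le R_1$ be functions of $n$. Then $\mathcal B_\epsilon$ is polynomially bounded in $n$ for every fixed $\epsilon\in(0,\frac13]$ if and only if, for every fixed $\alpha>0$,*
$$R_1\le(1+\alpha)R_0+O(\log n). \tag{14}$$

*The implied constants may depend on $\epsilon$ and $\alpha$.*

*Proof.* For the lower bound in part 1, use Theorem 1 with $\alpha=1$ and $\lambda=\Delta$. For the upper bound, either (9) holds or $R_1\le1+\delta^{-5}\Delta$. In both cases Theorem 2 gives $O(n^3)\,2^{O(\min(n,\Delta))}$ trades of $O(n\log n)$ bits each.

For part 2, first assume (14), and apply it with $\alpha=\delta^5/2$. For each $n$ at which (9) fails,
$$\delta^5(R_1-1)\le R_1-R_0\le\tfrac12\delta^5R_1+O(\log n).$$
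So $R_1=O(\log n)$ at these $n$, and Theorem 2 gives a polynomial bound for all $n$.

Conversely, suppose (14) fails for some $\alpha$, which we may take to be at most 1. Along a subsequence, $\big(R_1-(1+\alpha)R_0\big)/\log n\to\infty$. Put $\lambda=(R_1-1)/(1+\alpha)$. Then $\lambda/\log n\to\infty$ along this subsequence, and eventually $[1+\lambda,\,1+(1+\alpha)\lambda]\subseteq[R_0,R_1]$. Theorem 1 gives a superpolynomial lower bound. $\square$

## 6 Conclusion and future work

For markets on binary events with unit-wealth traders, (14) marks how far the learning approach of [7] can be extended at polynomial cost in information. A cost-function market maker suffices when relative risk aversion is nearly constant. A fixed-point market maker suffices when it is $O(\log n)$. When (14) fails, no mechanism suffices.

Several questions remain. Our exponents match only at fixed accuracy, and the constants in Theorem 1 are very small, so the joint dependence on $\epsilon$ and risk aversion is open. Theorem 1 counts bits, and does not cover trades observed with infinite precision. Finally, Theorem 2 bounds the number of trades but not the running time, and it would be useful to know which populations admit a computationally efficient market maker.
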